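\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\overline{\mathbb{E}}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\clip}{\mathfrak{c}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Convergence of stochastic gradient descent to classifiers\\ in the training of clipped deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
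\maketitle

\begin{abstract}
In the error analysis of neural network regression, the network output is often clipped to the range of the target function. We show that clipping can change the problem that stochastic gradient descent solves. For ReLU networks of any depth and width and every constant step size above an explicit threshold, there is an open set of initializations from which, with probability close to one, the trained function converges to the indicator function of a half-space. This half-space locally minimizes the classification error. The phenomenon occurs even for noise-free linear data, where the limit can be worse than a constant predictor. After $t$ steps, the weights in the $l$-th of $D$ layers are of exact order $t^{2^{D-l}/(2^D+1)}$. We also show that, under Gaussian label noise, the trained function is nearly a step function at almost all times, whatever the initialization and the constant step size.
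\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are usually trained with stochastic gradient descent (SGD). The complete error analyses of this procedure in \cite{BJK,JW} compose the network with the clipping function $\clip(x)=\max\{0,\min\{x,1\}\}$. If the target function takes values in $[0,1]$, clipping can only improve a given network, and so it looks harmless. Cheridito, Jentzen, and Rossmannek \cite{CJR} work with the same clipped risk and prove that SGD fails for very deep and narrow ReLU networks unless it is restarted often enough. They need the clipping only to quote the positive result of \cite{JW}. The failure itself comes from a layer that is inactive at initialization. In this paper, we ask what the clipping does to a network that is \emph{not} inactive if SGD is run for a long time.

Networks that are inactive from the start have also been studied in \cite{LSSK,RR}. Non-convergence to the optimal risk has been established for many optimizers and architectures in \cite{DJR}, and \cite{DGJ} shows that non-vanishing step sizes prevent the parameters from converging. Noise can also make neurons inactive during training; see \cite{CHNY,DL} for simple models and \cite{PLSO} for Langevin dynamics. Diverging weights are known to occur when the risk has no minimizer, for instance for separable data \cite{Soudry} or discontinuous target functions \cite{GJL}. In all of these works, either the network degenerates, or the limit function is not identified, or the weights diverge because this decreases the risk.

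Our main contribution is a failure of a different kind. SGD keeps updating every layer, and the trained function converges although the step size is constant. But the limit is a classifier instead of the regression function, even if the latter can be represented exactly. Theorem \ref{thm_intro} below illustrates this with a special case of our main result, Theorem \ref{thm_main}.

An architecture is a vector $a=(a_0,\dots,a_D)\in\{d\}\times\N^{D-1}\times\{1\}$ with $D\ge2$. A parameter $\theta=(W_l,b_l)_{l=1}^D$ consists of matrices $W_l\in\R^{a_l\times a_{l-1}}$ and vectors $b_l\in\R^{a_l}$. Its realization function is
\begin{equation}
\cR_\theta(x)=W_D\,\rho\big(\cdots\rho(W_1x+b_1)\cdots\big)+b_D,
\end{equation}
where $\rho$ applies $\max\{\cdot,0\}$ to each coordinate. Given i.i.d.\ copies $(X_{t,j},Y_{t,j})$ of a pair $(X,Y)$, a batch size $m$, and a step size $\gamma>0$, the SGD trajectory satisfies
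\begin{equation}\label{sgd_intro}
\Theta_t=\Theta_{t-1}-\gamma\,\nabla_\theta\Big[\frac1m\sum_{j=1}^m\big|(\clip\circ\cR_\theta)(X_{t,j})-Y_{t,j}\big|^2\Big]_{\theta=\Theta_{t-1}}.
\end{equation}
We denote the weight matrices of $\Theta_t$ by $W_l(t)$.

\begin{theorem}\label{thm_intro}
Let $X$ be uniformly distributed on $[0,1]^d$ and $\cE(x)=(x_1+\dots+x_d)/d$. Suppose that either $Y=\cE(X)$, or $Y\in\{0,1\}$ and $\Pm(Y=1|X)=\cE(X)$. Let $a$ be any architecture and assume $\gamma/m>\min\{1,2^{D+2}/d\}$. Then there are $c_1,\dots,c_D\in(0,\infty)$ and, for every $\varepsilon>0$, a non-empty open set of initializations from each of which, with probability at least $1-\varepsilon$,
\begin{equation}\label{intro_limit}
\lim_{t\to\infty}(\clip\circ\cR_{\Theta_t})(x)=\begin{cases}1&\text{for all $x\in[0,1]^d$ with }\cE(x)>1/2,\\0&\text{for all $x\in[0,1]^d$ with }\cE(x)<1/2,\end{cases}
\end{equation}
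and
\begin{equation}\label{intro_rates}
\lim_{t\to\infty}t^{-2^{D-l}/(2^D+1)}\,\|W_l(t)\|=c_l\qquad\text{for all }l\in\{1,\dots,D\}.
\end{equation}
\end{theorem}

Every architecture can represent $\cE$ exactly. Nevertheless, the $L^1$-error of the limit in \eqref{intro_limit} is $\frac12-\E|\cE(X)-\frac12|\ge\frac12-(12d)^{-1/2}$, while that of the constant $\frac12$ is at most $(12d)^{-1/2}$. For $d\ge2$, the limit is therefore worse than the best constant, whose error is the lower bound obtained for inactive networks in \cite{CJR}. On the other hand, for binary labels the limit is the Bayes classifier. There is no conflict with the positive result of \cite{JW}, which selects the best iterate inside a fixed cube of parameters.

Theorem \ref{thm_main} covers general data, for which the set $\{\cE>1/2\}$ need not be a half-space. It is a local result: the initializations it uses have large weights and one active neuron per layer. Moreover, for fixed data, it does not apply as $\gamma\to0$. We complement it with Theorem \ref{thm_global}, which holds for all initializations and all $\gamma>0$. It states that, under Gaussian label noise, the trained function is asymptotically piecewise constant.

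Our arguments concern networks so steep that the clipping is inactive only on a thin slab of inputs. Only samples in this slab produce a gradient, and on average they compare their label with $\frac12$. This moves the slab towards a better classifier. Each update is also almost orthogonal to the current parameters of each layer, and so it increases their norms. After $n$ updates, the relative step size has dropped to order $n^{-1/2}$, which makes the slab converge. The main difficulty is to show that this regime sustains itself, since the noise acts on the upper layers at a higher order than their drift. We remove this noise by a change of variables and find that the remaining dynamics is a cascade of planar systems, one for each layer above the first.

Three of these ideas have precedents. Steep ramps have been used deliberately as surrogates for the classification error; see, e.g., \cite{DKTZ}. Growth of the norm through orthogonal updates is known to anneal the step size in scale-invariant models \cite{ALL}. Our change of variables is in the spirit of the projection along a flow in \cite{Katz,LWA}. Here, neither the ramp nor the scale invariance is built into the algorithm. Both are maintained by SGD itself.

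The rest of the paper has the following structure. Section \ref{sec_setting} fixes the framework and describes the possible limits. Section \ref{sec_steep} examines a single gradient step for a steep network. In Section \ref{sec_quant}, we analyze the averaged dynamics, and in Section \ref{sec_main}, we prove the main results.

\section{Mathematical description of the clipped SGD method}\label{sec_setting}

In this section, we specify the data and the algorithm, and we introduce the half-spaces that appear as limits. We write $K=[0,1]^d$ and $\tx=(1,x)\in\R^{d+1}$ for $x\in K$.

\begin{setting}\label{setting}
Let $a$ be an architecture of depth $D\ge2$, $m\in\N$, $\gamma\in(0,\infty)$, and $\eta=\gamma/m$. Let $(X,Y)$ and $(X_{t,j},Y_{t,j})$, $t\in\N$, $j\in\{1,\dots,m\}$, be i.i.d.\ with values in $K\times\R$. Assume that $X$ has a strictly positive Lipschitz density $p$ on $K$, that $\E[Y^8|X]$ is bounded, and that
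\begin{equation}
\cE(x)=\E[Y|X=x],\qquad \cS(x)=\E[(Y-\tfrac12)^2|X=x]
\end{equation}
are Lipschitz continuous. Let $\Theta_0$ be independent of the data, and let
\begin{equation}\label{sgd}
\begin{split}
\Theta_t&=\Theta_{t-1}-\sum_{j=1}^m s_{t,j}\,\nabla_\theta\cR_{\Theta_{t-1}}(X_{t,j}),\\
s_{t,j}&=2\eta\,\big(\cR_{\Theta_{t-1}}(X_{t,j})-Y_{t,j}\big)\,\one_{(0,1)}\big(\cR_{\Theta_{t-1}}(X_{t,j})\big),
\end{split}
\end{equation}
where $\nabla_\theta$ is computed by the chain rule with $\rho'(0)=0$.
\end{setting}

This is \eqref{sgd_intro} with the usual convention at the kinks. For $\nu=(\nu_0,\nu')\in\R\times\R^d$, let $H_\nu=\{x\in K\colon\nu\cdot\tx>0\}$. If the hyperplane $\{\nu\cdot\tx=0\}$ meets the interior of $K$, we set
\begin{equation}
I_\nu[f]=\frac1{|\nu'|}\int_{K\cap\{\nu\cdot\tx=0\}}f\,p\;d\mathcal{H}^{d-1},\qquad
\langle f\rangle_\nu=\frac{I_\nu[f]}{I_\nu[1]},\qquad
\Gamma(\nu)=\big\langle(1-2\cE)\,\tx\big\rangle_\nu,
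\end{equation}
where $\mathcal{H}^{d-1}$ is the Hausdorff measure. By the coarea formula, $\Gamma$ is a positive multiple of the gradient of
\begin{equation}\label{class_risk}
\nu\mapsto\E\big[|\one_{H_\nu}(X)-Y|^2\big]=\E[Y^2]+\int_{H_\nu}(1-2\cE)\,p\,dx.
\end{equation}
For binary labels, \eqref{class_risk} is the probability of misclassification.

\begin{definition}\label{def_stable}
A unit vector $\nu^*\in\R^{d+1}$ is \emph{stable} if its hyperplane meets the interior of $K$, $\nu^*_0\neq0$, and there is $c>0$ such that $\Gamma(\nu)\cdot(\nu-\nu^*)\ge c|\nu-\nu^*|^2$ for all unit vectors $\nu$ near $\nu^*$. In this case, we define
\begin{equation}
\alpha=\langle1+12\cS\rangle_{\nu^*},\qquad G=\alpha^{-1}\big\langle(1+12\cS)|\tx|^2\big\rangle_{\nu^*},\qquad\Lambda=2^{3-D}(\nu_0^*)^2G,
\end{equation}
and
\begin{equation}\label{threshold}
\eta_*=\frac1{\alpha(1+\chi)},\qquad\text{where}\quad\chi=\sup_{0<u\le1}(1-u)\Big(\Lambda(2u-1)-\frac1u\Big).
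\end{equation}
\end{definition}

The inequality in Definition \ref{def_stable} holds at every local minimizer of \eqref{class_risk} on the unit sphere with a positive definite Hessian. Choosing $u=1$ and $u=3/4$ in \eqref{threshold} gives
\begin{equation}\label{threshold_bound}
\eta_*\le\alpha^{-1}\min\{1,8/\Lambda\}.
\end{equation}
In particular, $\eta_*\le1$ in general and $\eta_*\le1/4$ for binary labels.

\begin{lemma}\label{lem_sections}
Assume Setting \ref{setting}, and let $\nu^*$ be a unit vector whose hyperplane meets the interior of $K$.
\begin{enumerate}
\item[(i)] If $f$ is Lipschitz continuous, then so is $\nu\mapsto I_\nu[f]$ on a neighborhood of $\nu^*$ in $\R^{d+1}$.
\item[(ii)] If $\nu_0^*\ne0$ and there is $c>0$ with $(\cE(x)-\frac12)(\nu^*\cdot\tx)\ge c(\nu^*\cdot\tx)^2$ on $K$, then $\nu^*$ is stable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_0$ be an interior point of $K$ on the hyperplane of $\nu^*$. Choose affine bijections $A_\nu$ that depend smoothly on $\nu$, map this hyperplane onto that of $\nu$, and satisfy $A_{\nu^*}=\mathrm{id}$. The convex bodies $A_\nu^{-1}K$ contain a fixed ball around $x_0$ and are Lipschitz in $\nu$ for the Hausdorff distance. Hence, for two vectors $\nu$ and $\hat\nu$, each of the two bodies lies in the dilate of the other around $x_0$ by a factor $1+O(|\nu-\hat\nu|)$. Their sections by the hyperplane of $\nu^*$ thus differ by a set of measure $O(|\nu-\hat\nu|)$, and (i) follows by a change of variables.

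Under the assumption of (ii), one has $\Gamma(\nu)\cdot(\nu-\nu^*)=\langle(2\cE-1)\,\nu^*\cdot\tx\rangle_\nu\ge2c\langle(\nu^*\cdot\tx)^2\rangle_\nu$. The matrix $\langle\tx\tx^\top\rangle_\nu$ is continuous in $\nu$ and has kernel $\R\nu$. So it is uniformly positive definite on $\nu^\perp$ for $\nu$ near $\nu^*$. For such unit vectors $\nu$, the projection of $\nu^*$ to $\nu^\perp$ has length at least $|\nu-\nu^*|/2$, which proves (ii).
\end{proof}

\section{DNNs with steep realization functions}\label{sec_steep}

In this section, we introduce the relevant part of the parameter space and expand one gradient step to second order. Here and in Section \ref{sec_quant}, we assume Setting \ref{setting} and fix a stable vector $\nu^*$ with $\mu^*=-\nu_0^*>0$.

\begin{definition}\label{def_chain}
A parameter $\theta$ is a \emph{chain} if, in each hidden layer, all neurons except the first have a negative bias and only negative incoming weights, and if the numbers
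\begin{equation}
w_l=(W_l)_{11}\quad(2\le l\le D),\qquad B_l=-(b_l)_1\quad(1\le l<D),\qquad B_D=\tfrac12-b_D
\end{equation}
are positive. We write $r\nu$, with $r>0$ and $|\nu|=1$, for the vector formed by the bias and the weights of the first neuron of the first layer. We set $\delta_l=w_{l+1}\cdots w_D$, with $\delta_D=1$, and
\begin{equation}\label{coordinates}
h=\frac{\delta_1}{r},\qquad\mu=\frac{B_1}{r}=-\nu_0,\qquad e_l=\frac{\delta_l}{hw_l},\qquad q_l=\frac{e_lB_l}{w_l}\qquad(2\le l\le D).
\end{equation}
\end{definition}

The chains form an open set. As in \cite{CJR}, a neuron with only negative parameters is inactive on $K$, and SGD changes neither its incoming nor its outgoing weights. So only $r\nu$, $w_l$, and $B_l$ move.

Let $\lambda\in\R^{2D}$ be the vector of the logarithms of $r,B_1,\dots,B_D,w_2,\dots,w_D$. The logarithms of the $2D$ quantities in \eqref{coordinates} are linear in $\lambda$. In particular,
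\begin{equation}\label{log_coordinates}
\begin{gathered}
\log h=\sum_{l=2}^D\log w_l-\log r,\qquad
\log e_l=\log r-\sum_{1<j<l}\log w_j-2\log w_l,\\
\log q_l=\log e_l+\log B_l-\log w_l.
\end{gathered}
\end{equation}
This linear map is invertible, since $w_l=\delta_l/(he_l)$ and $r=\delta_1/h$ determine $w_D,\dots,w_2,r$ recursively. With $g=r\delta_1$, the recursion also shows that
\begin{equation}\label{scales}
w_l\,h^{2^{D-l}},\qquad r\,h^{2^{D-1}},\qquad g\,h^{2^D-1}\qquad\text{are monomials in }e_2^{-1},\dots,e_D^{-1}.
\end{equation}

From now on, $(e,q)=(e_l,q_l)_{l=2}^D$ ranges over a compact subset of $(0,\infty)^{2D-2}$, $\nu$ is close to $\nu^*$, and $h$ is small. All $O$-terms are uniform in this range. By \eqref{scales}, we have $1/r=O(h^2)$, $1/g=O(h^3)$, and $1/w_l=O(h^2)$ for $l<D$.

Define affine functions of $x$ by $z_1=r\nu\cdot\tx$ and $z_l=w_lz_{l-1}-B_l$. We write $U=z_D$ and call $\mathcal W=\{x\in K\colon|U(x)|<\frac12\}$ the \emph{window}. The first lemma shows that the network only learns from the window.

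\begin{lemma}\label{lem_window}
One has $\clip\circ\cR_\theta=\clip(\frac12+U)$ and $U=g\,(\nu\cdot\tx-\tau)$ for a number $\tau=O(h^2)$. On $\mathcal W$, the first neuron of every hidden layer is active, and
\begin{equation}\label{activations}
z_{l-1}=q_l/e_l+\one_{\{l=D\}}\,he_DU+O(h^2)\qquad(2\le l\le D).
\end{equation}
Moreover, for every Lipschitz function $f$ and $j\in\{0,1,2\}$,
\begin{equation}\label{window_law}
g\,\E\big[f(X)\,U(X)^j\,\one_{\mathcal W}(X)\big]=I_\nu[f]\int_{-1/2}^{1/2}u^j\,du+O(h^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $z_{l-1}=q_l/e_l+z_l/w_l$ and $1/w_D=he_D$. If $|z_D|\le\frac12$, descending induction on $l$ gives \eqref{activations}. In particular, $z_1,\dots,z_{D-1}$ are then positive and bounded. So $\cR_\theta=\frac12+U$ whenever $|U|\le\frac12$, and $\tau=O(1/r)$. Since $\cR_\theta$ is a non-decreasing function of $z_1$, it follows that $\clip\circ\cR_\theta=\clip(\frac12+U)$ everywhere. By the coarea formula, the left side of \eqref{window_law} equals $\int_{-1/2}^{1/2}u^jI_{(\nu_0-\tau-u/g,\,\nu')}[f]\,du$. Now Lemma \ref{lem_sections}(i) completes the proof.
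\end{proof}

We call a gradient step \emph{effective} if its batch contains an input in $\mathcal W$. All other steps leave $\theta$ unchanged. An effective step is \emph{regular} if exactly one sample $(x,y)$ of the batch has $x\in\mathcal W$ and its factor
\begin{equation}
s=2\eta\,\big(U(x)+\tfrac12-y\big)
\end{equation}
satisfies $|s|\le h^{-1/2}$. We write $\Er[\,\cdot\,]=\E[\,\cdot\;\one_{\{\text{regular}\}}\mid\text{effective}]$ for a step taken from $\theta$, and $\Delta$ for the increment of a quantity in this step.

\begin{lemma}\label{lem_moments}
An effective step is regular with probability $1-O(h^3)$. One has $\Er[s^8]=O(1)$ and, for $f\in\{1,|\tx|^2\}$,
\begin{equation}
\Er[s\tx]=\eta\Gamma(\nu)+O(h^2),\quad\Er[sU]=\frac\eta6+O(h^2),\quad\Er[s^2f]=\frac{\eta^2}3\big\langle(1+12\cS)f\big\rangle_\nu+O(h^2).
\end{equation}
\end{lemma}

\begin{proof}
Given an effective step, two or more inputs lie in $\mathcal W$ with probability $O(1/g)=O(h^3)$. Given that exactly one does, this sample is distributed as $(X,Y)$ conditioned on $X\in\mathcal W$. Under this law, $s$ has a bounded eighth moment. So the restriction to $|s|\le h^{-1/2}$ changes the moments of order at most two by $O(h^3)$. The formulas now follow from \eqref{window_law}, since $\int_{-1/2}^{1/2}u\,du=0$ and $\int_{-1/2}^{1/2}u^2\,du=\frac1{12}$.
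\end{proof}

Finally, we show that, to first order, a regular step moves $\lambda$ along a vector field that does not depend on the sample. Denote $k_1=1/\mu$, $k_l=e_l^2/q_l$ for $l\ge2$, and $\sigma_l=\sum_{j>l}q_j$. We define vector fields $Z$ and $\cT$ on $\R^{2D}$ through their action on the coordinates:
\begin{equation}\label{fields}
\begin{aligned}
Z\log r&=0,&\qquad\cT\log r&=\tfrac12s^2|\tx|^2,\\
Z\log B_l&=hk_l,&\cT\log B_l&=\tfrac12s^2k_l\sigma_l,\\
Z\log w_l&=-hq_l,&\cT\log w_l&=\tfrac12s^2(e_l^2+q_l^2-q_l\sigma_l)-\one_{\{l=D\}}\,sUe_D^2.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem_step}
After a regular step, the parameter is still a chain, $\Delta\nu=-hs\tx+O(h^2(1+|s|)^2)$, and
\begin{equation}\label{step}
\Delta\lambda=s\,Z\lambda+\tfrac12s^2Z^2\lambda+h^2\,\cT\lambda+O\big(h^3(1+|s|)^3\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{sgd} and Lemma \ref{lem_window}, one has $\Delta(r\nu)=-s\delta_1\tx$, $\Delta B_l=s\delta_l$, and $\Delta w_l=-s\delta_lz_{l-1}$. Note that $\delta_l/B_l=hk_l$ for all $l\ge1$ and that $\nu\cdot\tx=O(h^2)$. So all relative changes are $O(h|s|)=O(h^{1/2})$. The new value of $\nu$ is $(\nu-hs\tx)/|\nu-hs\tx|$, which gives the formula for $\Delta\nu$. Using \eqref{activations}, we obtain, up to errors $O(h^3(1+|s|)^3)$,
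\begin{equation}
\begin{gathered}
\Delta\log r=\tfrac12h^2s^2|\tx|^2,\qquad\Delta\log B_l=hsk_l-\tfrac12h^2s^2k_l^2,\\
\Delta\log w_l=-hsq_l-\tfrac12h^2s^2q_l^2-\one_{\{l=D\}}\,h^2sUe_D^2.
\end{gathered}
\end{equation}
On the other hand, $Z\log\delta_l=-h\sigma_l$, $hk_l=\delta_l/B_l$, and $hq_l=\delta_lB_l/w_l^2$. Therefore,
\begin{equation}
Z^2\log r=0,\qquad Z^2\log B_l=-h^2k_l(\sigma_l+k_l),\qquad Z^2\log w_l=h^2(q_l\sigma_l-e_l^2-2q_l^2).
\end{equation}
Comparing these two displays with \eqref{fields} establishes \eqref{step}.
\end{proof}

\section{Quantitative estimates for the SGD method near steep DNNs}\label{sec_quant}

In this section, we remove the first-order term from \eqref{step}, find a stable equilibrium of the remaining drift, and construct a supermartingale in Proposition \ref{prop_lyapunov} below.

The field $Z/h$ depends only on $(\mu,e,q)$ and satisfies $(Z/h)\mu=1$. Let $\Pi(\lambda)$ be the point reached from $\lambda$ by following $Z/h$ for the time $\mu^*-\mu$. At this point, $\mu$ has the value $\mu^*$, and we denote the values of $h,e,q$ by $\bar h,\bar e,\bar q$. The map $\Pi$ is constant along the flow lines of $Z$. Moreover, $\Pi(\lambda)-\lambda$ is a smooth function of $(\mu,e,q)$ that vanishes for $\mu=\mu^*$. In particular, the derivatives of $\Pi$ are bounded as $h\to0$, and $\bar h/h$, $\bar e_l/e_l$, $\bar q_l/q_l$ are all $1+O(|\nu-\nu^*|)$.

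Set $v=\eta^2\alpha/3$, $\kappa_D=1-1/(\eta\alpha)$, and $\kappa_l=1$ for $l<D$. Starting from $Q_2=\mu^*G$ and $G_2=G$, we define functions of $(e,q)$ for $l=2,\dots,D$ by
\begin{equation}\label{LN}
\begin{aligned}
L_l&=\kappa_le_l^2-q_l(Q_l-2q_l),&\qquad N_l&=e_l^2(Q_l-q_l)/q_l,\\
G_{l+1}&=G_l-L_l,&Q_{l+1}&=Q_l-q_l.
\end{aligned}
\end{equation}
Let $F=(G_l-2L_l,\;G_l-3L_l+N_l)_{l=2}^D$. We regard $F$ as a vector field in the coordinates $(\log e_l,\log q_l)_{l=2}^D$.

\begin{lemma}\label{lem_drift}
In a regular step, $\Delta\Pi=O(h^2(1+|s|)^2)$. Furthermore,
\begin{equation}\label{drift}
\begin{split}
\Er\big[\Delta(\log\bar e_l,\log\bar q_l)_{l=2}^D\big]&=\tfrac12vh^2\big(F(\bar e,\bar q)+O(|\nu-\nu^*|+h)\big),\\
\Er\big[\Delta\log\bar h\big]&=-\tfrac12vh^2\big(G_{D+1}(\bar e,\bar q)+O(|\nu-\nu^*|+h)\big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Taylor's formula, \eqref{step}, and $Z\Pi=0$ give
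\begin{equation}
\Delta\Pi=sZ\Pi+\tfrac12s^2Z^2\Pi+h^2\cT\Pi+O(h^3(1+|s|)^3)=h^2\cT\Pi+O(h^3(1+|s|)^3).
\end{equation}
This implies the first claim. By Lemmas \ref{lem_sections} and \ref{lem_moments}, $\Er[\cT\Pi]$ is a Lipschitz function of $(\nu,e,q)$ up to an error $O(h^2)$. So it suffices to compute this function for $\nu=\nu^*$. There, the three moments in \eqref{fields} are $v$ for $s^2$, $vG$ for $s^2|\tx|^2$, and $\eta/6=\frac12v(1-\kappa_D)$ for $sU$.

For $\mu=\mu^*$, the definition of $\Pi$ yields $\cT\Pi=\cT\lambda-(\cT\mu)\,Z\lambda/h$. The mean of $\cT\mu=\mu(\cT\log B_1-\cT\log r)$ is $\frac12v(\sigma_1-Q_2)$. Since $Q_2-\sigma_1+\sigma_l=Q_l-q_l$, the mean of $\cT\Pi$ equals $\frac12v$ times the vector with the entries
\begin{equation}
\begin{aligned}
&G&&\text{for }\log r,\\
&k_l\sigma_l+k_l(Q_2-\sigma_1)=N_l&&\text{for }\log B_l,\ l\ge2,\\
&\kappa_le_l^2+q_l^2-q_l\sigma_l-q_l(Q_2-\sigma_1)=L_l&&\text{for }\log w_l.
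\end{aligned}
\end{equation}
Inserting this into \eqref{log_coordinates} proves \eqref{drift}.
\end{proof}

The next lemma explains the form of the threshold \eqref{threshold}.

\begin{lemma}\label{lem_equilibrium}
If $\eta>\eta_*$, then $F$ has a zero $(e^*,q^*)\in(0,\infty)^{2D-2}$ at which all eigenvalues of its Jacobian matrix have negative real part and $G_{D+1}=2^{1-D}G$. If $\eta<\eta_*$, then $F$ has no zero in $(0,\infty)^{2D-2}$.
\end{lemma}

\begin{proof}
The quantities $G_l$ and $Q_l$ depend only on the pairs $(e_j,q_j)$ with $j<l$. So the Jacobian matrix is block triangular with $2\times2$ blocks, and we can treat one layer after the other. A zero must satisfy $L_l=N_l=G_l/2$, and hence $G_l=2^{2-l}G$, for all $l$.

Suppose the layers below $l$ have been treated and $Q_l=2^{2-l}\mu^*G$, which is true for $l=2$. Denote $\Lambda_l=2Q_l^2/G_l=2^{3-l}(\mu^*)^2G$, so that $\Lambda_D=\Lambda$. The solutions of $N_l=G_l/2$ form the curve
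\begin{equation}\label{curve}
q_l=uQ_l,\qquad e_l^2=\frac{G_l\,u}{2(1-u)},\qquad u\in(0,1).
\end{equation}
On this curve,
\begin{equation}\label{psi}
L_l-G_l/2=e_l^2\big(\kappa_l-\psi_l(u)\big),\qquad\text{where}\quad\psi_l(u)=\frac{1-u}u+\Lambda_l(1-u)(1-2u).
\end{equation}
The function $\psi_l$ is strictly convex on $(0,1]$, with $\psi_l(0+)=\infty$ and $\psi_l(1)=0$.

For $l<D$, the equation $\psi_l(u)=\kappa_l=1$ therefore has the unique solution $u=\frac12$, and $\psi_l'(\frac12)<0$. This gives $Q_{l+1}=Q_l/2$ and continues the induction. For $l=D$, we have $\inf\psi_D=-\chi$, and $\eta>\eta_*$ is equivalent to $\kappa_D>-\chi$. In this case, the smallest solution $u$ of $\psi_D(u)=\kappa_D$ lies in $(0,1)$ and satisfies $\psi_D'(u)<0$. If $\eta<\eta_*$, there is no solution.

It remains to examine the diagonal blocks. We drop the index $l$ and write $\partial_e,\partial_q$ for the derivatives with respect to $\log e_l,\log q_l$. At the zero,
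\begin{equation}
\partial_eL=2\kappa e^2=G_l+2q(Q-2q),\quad\partial_qL=q(4q-Q),\quad\partial_eN=G_l,\quad\partial_qN=-e^2Q/q.
\end{equation}
So the trace of the block is
\begin{equation}
-2\partial_eL-3\partial_qL+\partial_qN=-2G_l-qQ-4q^2-e^2Q/q<0.
\end{equation}
Its determinant is $2(\partial_qL\,\partial_eN-\partial_eL\,\partial_qN)$. This equals $2G_l$ times the derivative of $L$ along the curve \eqref{curve} with respect to $\log u$. By \eqref{psi}, the determinant is thus $-2G_le^2u\,\psi_l'(u)>0$, which completes the proof.
\end{proof}

Assume $\eta>\eta_*$ and denote $\xi=(\log(\bar e_l/e_l^*),\log(\bar q_l/q_l^*))_{l=2}^D$. By Lemma \ref{lem_equilibrium} and Lyapunov's theorem, there is a positive definite matrix $P$ such that $2\xi\cdot PF(\bar e,\bar q)\le-|\xi|^2$ for all small $\xi$. For $M>0$, consider
\begin{equation}
V=\xi\cdot P\xi+|\nu-\nu^*|^4+M\bar h.
\end{equation}

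\begin{proposition}\label{prop_lyapunov}
If $\eta>\eta_*$, then there are $M,c>0$ and $\varepsilon_0\in(0,1)$ such that every chain with $V<\varepsilon_0$ satisfies
\begin{equation}\label{lyapunov}
\Er[\Delta V]+\Pm(\text{not regular}\mid\text{effective})\le-c\,\big(h^2|\xi|^2+h|\nu-\nu^*|^4+h^3\big).
\end{equation}
\end{proposition}

\begin{proof}
Denote $\beta=|\nu-\nu^*|$. We first work in a fixed region in which $|\xi|$, $\beta$, and $\bar h$ are sufficiently small. The constants $c,C>0$ may change from line to line but do not depend on $M$. Lemma \ref{lem_drift} gives
\begin{equation}
\Er[\Delta(\xi\cdot P\xi)]\le-ch^2|\xi|^2+Ch^2|\xi|(\beta+h)+Ch^4\le-ch^2|\xi|^2+Ch^2\beta^2+Ch^4.
\end{equation}
By Lemmas \ref{lem_moments} and \ref{lem_step}, one has $\Er[\Delta\nu]=-h\eta\Gamma(\nu)+O(h^2)$ and $\Er[|\Delta\nu|^j]=O(h^j)$ for $j\le4$. Since $\nu^*$ is stable, it follows that
\begin{equation}
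\Er[\Delta\beta^4]\le4\beta^2(\nu-\nu^*)\cdot\Er[\Delta\nu]+C(h^2\beta^2+h^4)\le-ch\beta^4+Ch^2\beta^2+Ch^4.
\end{equation}
For every $c'>0$, we have $Ch^2\beta^2\le c'h\beta^4+C^2h^3/c'$. Hence,
\begin{equation}
\Er[\Delta(\xi\cdot P\xi+\beta^4)]+\Pm(\text{not regular}\mid\text{effective})\le-c\,(h^2|\xi|^2+h\beta^4)+Ch^3.
\end{equation}
Because $G_{D+1}(e^*,q^*)>0$, Lemma \ref{lem_drift} also yields $\Er[\Delta\bar h]\le-ch^3$. So \eqref{lyapunov} holds in the whole region if $M$ is large enough. It remains to choose $\varepsilon_0$ so small that $\{V<\varepsilon_0\}$ lies in this region.
\end{proof}

\section{Main results}\label{sec_main}

In this section, we prove Theorem \ref{thm_main}, which identifies the limit of SGD, and deduce Theorem \ref{thm_intro}. Afterwards, we turn to arbitrary initializations in Theorem \ref{thm_global}.

\begin{theorem}\label{thm_main}
Assume Setting \ref{setting}, let $\nu^*$ be stable, and suppose $\gamma/m>\eta_*$. Then there are $c_1,\dots,c_D\in(0,\infty)$ and, for every $\varepsilon\in(0,1)$, a non-empty open set $\mathcal O$ of parameters such that the following holds. If $\Theta_0\in\mathcal O$, then, with probability at least $1-\varepsilon$,
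\begin{enumerate}
\item[(i)] for every compact set $K'\subseteq K\cap\{\nu^*\cdot\tx\ne0\}$, one has $\clip\circ\cR_{\Theta_t}=\one_{H_{\nu^*}}$ on $K'$ for all large $t$, and
\item[(ii)] $t^{-2^{D-l}/(2^D+1)}\,\|W_l(t)\|\to c_l$ for all $l\in\{1,\dots,D\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $Y$ by $1-Y$, $(W_D,b_D)$ by $(-W_D,1-b_D)$, and $\nu^*$ by $-\nu^*$ preserves \eqref{sgd}, stability, and $\eta_*$. So we may assume $\nu_0^*<0$. Let $\mathcal O$ be the set of chains with $V<\varepsilon\varepsilon_0$. It is open, and it contains all chains with $\nu=\nu^*$, $(e,q)=(e^*,q^*)$, and sufficiently small $h$.

\emph{Step 1: the trajectory stays in the steep region.}
Let $t_0=0$, and let $t_n$ be the time of the $n$-th effective step. An index $n$ indicates that a quantity is evaluated at $\Theta_{t_n}$. Let $\mathbf n$ be the first $n$ for which this step is not regular or $V(\Theta_{t_n})\ge\varepsilon_0$. For $n<\mathbf n$, the window has positive probability, and so $t_{n+1}$ is a.s.\ finite. Set $V_n=V(\Theta_{t_n})$ for $n<\mathbf n$ and $V_n=\varepsilon_0$ for $n\ge\mathbf n$.

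By Proposition \ref{prop_lyapunov}, $(V_n)$ is a non-negative supermartingale. Hence, $\Pm(\mathbf n<\infty)\le\varepsilon$. Moreover, almost surely, $V_n$ converges and
\begin{equation}\label{summable}
\sum_{n<\mathbf n}\big(h_n^2|\xi_n|^2+h_n|\nu_n-\nu^*|^4+h_n^3\big)<\infty.
\end{equation}
All remaining statements hold a.s.\ on the event $\{\mathbf n=\infty\}$.

\emph{Step 2: convergence.}
By \eqref{summable}, $h_n\to0$. We claim that $\sum_nh_n^2=\infty$. Otherwise, the bound $\Er[|\Delta\log\bar h|]=O(h^2)$ would make the increments of $\log\bar h_n$ absolutely summable, which contradicts $\bar h_n\to0$. So \eqref{summable} forces $\liminf_n(|\xi_n|^2+|\nu_n-\nu^*|^4)=0$. Since $V_n$ converges, it follows that $V_n\to0$. This means $\nu_n\to\nu^*$ and $(e_n,q_n)\to(e^*,q^*)$. Now Lemma \ref{lem_window} gives (i).

\emph{Step 3: rates.}
By Lemmas \ref{lem_drift} and \ref{lem_equilibrium}, $\Er[(\Delta\bar h^{-2})^2]$ is bounded and $\Er[\Delta\bar h^{-2}]$ tends to $2^{1-D}vG$ along the trajectory. The strong law of large numbers for martingales thus yields
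\begin{equation}\label{h_rate}
h_n^{-2}/n\to2^{1-D}vG.
\end{equation}
By \eqref{scales}, $g_n/n^{(2^D-1)/2}$ converges to a positive deterministic limit. Given the past, $t_{n+1}-t_n$ is geometrically distributed. By \eqref{window_law}, its mean is asymptotic to $g_n/(mI_{\nu^*}[1])$, and its variance is $O(g_n^2)$. Since $\sum_ng_n^2/n^{2^D+1}<\infty$, the same strong law shows that $t_n/n^{(2^D+1)/2}$ converges to a positive deterministic limit. By \eqref{h_rate}, so does $h_n\,t_n^{1/(2^D+1)}$. Finally, $\Theta_t$ is constant between effective steps, $t_{n+1}/t_n\to1$, and the weights of the inactive neurons never change. So (ii) follows from \eqref{scales}.
\end{proof}

\begin{corollary}\label{cor_random}
Under the assumptions of Theorem \ref{thm_main}, suppose that $\Theta_0$ has an everywhere positive density, or that it is uniformly distributed on a sufficiently large cube centered at the origin. Then, with positive probability,
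\begin{equation}
\lim_{t\to\infty}\int_K\big|(\clip\circ\cR_{\Theta_t})(x)-\cE(x)\big|\,p(x)\,dx=\E\big[|\one_{H_{\nu^*}}(X)-\cE(X)|\big]>0.
\end{equation}
\end{corollary}

\begin{proof}
In both cases, $\Pm(\Theta_0\in\mathcal O)>0$ for $\varepsilon=\frac12$. The limit follows from Theorem \ref{thm_main}(i) by dominated convergence. It is positive because $\cE$ is continuous and $\one_{H_{\nu^*}}$ has a jump in the interior of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_intro}]
Let $\nu^*$ be the unit vector in the direction of $(-d/2,1,\dots,1)$. Then $\cE-\frac12$ is a positive multiple of $\nu^*\cdot\tx$, and so $\nu^*$ is stable by Lemma \ref{lem_sections}(ii). We have $(\nu^*_0)^2=d/(d+4)$, and $|\tx|^2\ge1+d/4$ on the hyperplane of $\nu^*$. Hence, $\Lambda\ge2^{1-D}d$. Since $\alpha\ge1$, \eqref{threshold_bound} gives $\eta_*\le\min\{1,2^{D+2}/d\}$, and Theorem \ref{thm_main} applies.
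\end{proof}

By Lemma \ref{lem_equilibrium}, $\eta_*$ is exactly the value below which the equilibrium behind Theorem \ref{thm_main} ceases to exist. We do not prove that convergence to $\one_{H_{\nu^*}}$ by some other route is impossible for $\gamma/m<\eta_*$.

Our last result shows that step functions are not special to the initializations used above. We write $|A|$ for the Lebesgue measure of a set $A$.

\begin{theorem}\label{thm_global}
Assume Setting \ref{setting}, and suppose that $Y-\cE(X)$ is a non-degenerate Gaussian random variable independent of $X$. Then, for every $\varepsilon>0$,
\begin{equation}\label{global}
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Pm\Big(\big|\{x\in K\colon|\nabla_x(\clip\circ\cR_{\Theta_t})(x)|\ge\varepsilon\}\big|\ge\varepsilon\Big)=0.
\end{equation}
\end{theorem}

\begin{proof}
A \emph{pattern} $\pi$ assigns $0$ or $1$ to each hidden neuron. Let $f_\pi(\theta,x)$ be obtained from $\cR_\theta(x)$ by replacing each ReLU by multiplication with the corresponding entry of $\pi$. It is polynomial in $\theta$ and affine in $x$. Let $A_\pi(\theta)$ be the convex set of all $x\in K$ with $0<\cR_\theta(x)<1$ at which exactly the neurons with entry $1$ are active. On this set, $\cR_\theta=f_\pi$ and $\nabla_\theta\cR_\theta=\nabla_\theta f_\pi$.

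Since there are finitely many patterns, it suffices to fix $\pi$ and $\varepsilon_1>0$ and prove \eqref{global} for the events
\begin{equation}
E_t=\{|A_\pi(\Theta_t)|\ge\varepsilon_1\text{ and }|\nabla_xf_\pi(\Theta_t,\cdot)|\ge\varepsilon\}.
\end{equation}
Denote $M_t=\max_{x\in K}|\nabla_\theta f_\pi(\Theta_t,x)|$. We will use that there is $C_0$ such that
\begin{equation}\label{affine}
\max_K|f|\le C_0\sup_A|f|\qquad\text{for all affine maps $f$ and all $A\subseteq K$ with }|A|\ge\varepsilon_1/2.
\end{equation}
This holds because a thin slab in $K$ has small measure.

\emph{Step 1: for every $M$, the probabilities $\Pm(E_t,M_t\le M)$ are summable.}
Suppose $E_t$ occurs and $M_t\le M$. Let $\phi_l(x)$ be the output of layer $l$ in $f_\pi$, let $J_l$ be its Jacobian matrix in $x$, and let $y_l=\nabla_{b_l}f_\pi$. For $l<D$, one has $\nabla_{W_{l+1}}f_\pi=y_{l+1}\phi_l(x)^\top$. Hence, $|y_{l+1}||\phi_l|\le M$ on $K$, and so $|y_{l+1}|\|J_l\|\le2\sqrt d\,M$. Moreover, $\varepsilon\le|\nabla_xf_\pi|=|J_l^\top y_l|$. Together, these give $|y_l|\ge\varepsilon|y_{l+1}|/(2\sqrt d\,M)$.

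Since $y_D=1$, both $|y_1|$ and $|y_2|$ are bounded below by a deterministic constant, and $|\phi_1|$ is bounded on $K$ by a deterministic constant $C$. Let $i$ be an index maximizing $|y_{1,i}|$. Then neuron $i$ of the first layer is active on $A_\pi(\Theta_t)$, and its input is at most $C$ on $K$.

With a conditional probability that is bounded below, all inputs of the next batch lie in $A_\pi(\Theta_t)$ and all labels are so extreme that $s_{t+1,j}\,y_{1,i}>C$. The input of neuron $i$ at any $x\in K$ then decreases by $\sum_js_{t+1,j}\,y_{1,i}(1+X_{t+1,j}\cdot x)>C$. So this neuron becomes inactive on $K$ and stays so forever. This can happen at most $a_1$ times, which proves the claim.

\emph{Step 2: there is $p_0>0$ with the following property. For every $k\in\N$, there is $M$ such that, on $E_t\cap\{M_t>M\}$, none of $E_{t+1},\dots,E_{t+k}$ occurs with conditional probability at least $p_0$.}
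By \eqref{affine}, one has $|\nabla_\theta f_\pi(\Theta_t,\cdot)|\ge M_t/(2C_0)$ on a subset of $A_\pi(\Theta_t)$ of measure at least $\varepsilon_1/2$. So $x_0=X_{t+1,1}$ lies in this subset with probability at least $2p_0$, where $p_0=\varepsilon_1\min p/4$. We condition on this, on the past, and on all inputs of the next $k$ batches.

Fix $i\le k$. By \eqref{affine}, $E_{t+i}$ implies $|f_\pi(\Theta_{t+i},x_0)|\le C_0$. Fix also a list that specifies, for each sample of the steps $t+1,\dots,t+i$, either its pattern or that its output lies outside $(0,1)$. The list starts with $\pi$. Let $\mathbf s$ be the vector of the factors in \eqref{sgd} that belong to the samples of the first kind.

On the event that this list is realized, $f_\pi(\Theta_{t+i},x_0)$ is a fixed polynomial $\mathcal P(\mathbf s)$, whose degree is bounded in terms of $D$ and $k$. The coefficient of $s_{t+1,1}$ in $\mathcal P$ is $-|\nabla_\theta f_\pi(\Theta_t,x_0)|^2$, which has modulus at least $M^2/(2C_0)^2$. Given the earlier factors, each entry of $\mathbf s$ is Gaussian with a fixed variance and a bounded mean. So, on this event, $\mathbf s$ has a sub-probability density bounded by $Ce^{-c|\mathbf s|^2}$.

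The integral of this bound over $\{|\mathcal P|\le C_0\}$ tends to zero as $M\to\infty$, uniformly in $\mathcal P$. Indeed, after normalizing the coefficients, any sequence of such polynomials has a subsequence converging to a non-zero polynomial, whose zero set is null. There are boundedly many choices of $i$ and of the list. So, for large $M$, the conditional probability of $E_{t+1}\cup\dots\cup E_{t+k}$ is at most $\frac12$, which proves the claim.

\emph{Step 3: conclusion.}
There are at most $1+T/k$ times $t<T$ at which $E_t$ occurs and $E_{t+1},\dots,E_{t+k}$ do not. By Step 2, it follows that $p_0\sum_{t<T}\Pm(E_t,M_t>M)\le1+T/k$. Combining this with Step 1 gives $\limsup_{T\to\infty}T^{-1}\sum_{t<T}\Pm(E_t)\le1/(p_0k)$. Letting $k\to\infty$ completes the proof of Theorem \ref{thm_global}.
\end{proof}

Since the sets $A_\pi$ are convex, Theorem \ref{thm_global} says that, at most times and with high probability, $\clip\circ\cR_{\Theta_t}$ is close in $L^1$ to a function with a bounded number of values. Theorem \ref{thm_main} also applies to Gaussian noise. It shows that this step function can have a jump that persists forever.

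\end{document}
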